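\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\hat}{\widehat}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\allowdisplaybreaks

\title{Optimal Exploration in the High-dimensional Contextual Bandit Problem\\ and the Price of an Unknown Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

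\begin{document}
\maketitle

\begin{abstract}
We study the linear contextual bandit problem with a fixed number of arms, arbitrarily many features, and dense arm-specific coefficients drawn from a Gaussian prior. The contexts of different arms may depend on each other in any way, and their covariance matrices are subject only to a bound on the trace. We first determine the optimal Bayesian regret over all algorithms, up to an additive $\tO(T^{4/5})$ that does not depend on the dimension. It is attained by adding to each ridge prediction a bonus that is planned from the eigenvalues. We then ask how much is lost when the context distribution is unknown. With known reward offsets allowed, the answer is $\Theta(T(\log\log T/\log T)^2)$. A single algorithm comes this close to the optimal regret for every context distribution, and no algorithm comes closer.
\end{abstract}

\section{Introduction}

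In the contextual bandit problem, an agent repeatedly observes a feature vector for each of $K$ arms, draws one arm, and sees the reward of that arm only. When the number of features $p$ is comparable to the budget $T$ or larger, the reward model is never fully learned. The agent must then decide how many draws each arm deserves.

\citet{ki23} studied this question without sparsity. Using the theory of benign overfitting \citep{bllt20}, they found the best exploration length of an explore-then-commit (EtC) algorithm. This length depends on the eigenvalues of the context covariance. For two families of power-law eigenvalues, their adaptive version estimates the decay exponent and matches the tuned EtC up to a factor $T^{o(1)}$. Later work treats kernels \citep{iki25} and other forms of sparsity \citep{zcz25}. Among the limitations listed by \citet{ki23} are the lack of an error bound for adaptively selected contexts, the lack of a lower bound for all algorithms, and the parametric form of the eigenvalues. These point to one question. \emph{What is the best way to explore for a given spectrum, and can it be matched without knowing the spectrum?}

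The difficulty is that the value of a draw is not determined by the current uncertainty. Consider covariance matrices $\Id_d/d$ with $d=T/100$ and with $d=100T$. With dense coefficients the two arms are equally uncertain at the start. The first can be learned within the budget and the second cannot. The agent has to forecast what it would learn from samples that it does not yet have, and this depends on eigenvalues far too small to be estimated individually.

We answer the question for standard normal coefficients, which is the model in the simulations of \citet{ki23}. Our benchmark is the Bayes-optimal algorithm that knows the whole context distribution. Such algorithms are understood in few cases, such as the discounted problem without contexts \citep{gittins79}. In high dimensions, \citet{szb26} recently obtained the exact asymptotic Bayes regret for one parameter shared by all arms and isotropic Gaussian contexts. With a parameter for each arm and general spectra, the allocation of draws becomes a planning problem.

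Our contributions are as follows. First, we show that no selection rule can change the learning curve of an arm, once a short warm start has removed the large eigenvalues (Lemma~\ref{lem:curve}). This reduces the Bayes-optimal problem to a dynamic program over the $K$ draw counts, and gives the optimal regret up to $\tO(T^{4/5})$ in every dimension (Theorem~\ref{thm:opt}). Second, we give one algorithm whose regret exceeds the optimum by $O(T(\log\log T/\log T)^2)$ for every context distribution, with no model for the eigenvalues (Theorem~\ref{thm:adapt}). If the optimal regret grows as a power of $T$ above $5/6$, this algorithm is optimal up to a factor $1+o(1)$. Third, we prove a matching lower bound, which already holds for a Gaussian arm and an arm with a known reward (Theorem~\ref{thm:lower}). Thus the spectrum can always be dispensed with to first order, but the loss per round vanishes only logarithmically.

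\section{Preliminary}

\subsection{Notation}
We write $[K]=\{1,\dots,K\}$ and $\|x\|_A^2=x^\top Ax$. The operator and Frobenius norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_F$. The $i$-th unit vector of $\R^K$ is $\one_i$, and $|n|=\sum_i n_i$ for a vector of counts. Constants $c,C>0$, and those in $O(\cdot)$, depend only on $K$ and on $\kappa$ below. The notation $\tO(\cdot)$ also hides powers of $\log T$. We assume throughout that $T$ exceeds such a constant. ``With high probability'' means with probability at least $1-T^{-10}$.

\subsection{Problem Setup}
The contexts $X(t)=(X^{(1)}(t),\dots,X^{(K)}(t))\in(\R^p)^K$ are i.i.d.\ over rounds, with distribution $\mD$. The dimension $p$ is finite but arbitrary. After observing $X(t)$, the agent draws an arm $I(t)$ and receives
\[
Y(t)=a_{I(t)}+\langle X^{(I(t))}(t),\theta^{(I(t))}\rangle+\xi(t).
\]
The coefficients $\theta^{(i)}\sim N(0,\Id_p)$ and the noises $\xi(t)\sim N(0,1)$ are independent of each other and of the contexts. The offsets $a_i\in[-1,1]$ are known. They represent costs or known mean rewards, and $a=0$ gives the reward model of \citet{ki23}.

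\begin{assumption}\label{asmp}
For each $i$, $X^{(i)}=M^{(i)}Z^{(i)}$ for some matrix $M^{(i)}$. The coordinates of $Z^{(i)}$ are independent and centered, have unit variance, and satisfy $\Ep\exp(sZ_j^{(i)})\le\exp(\kappa^2s^2/2)$ for all $s$, where $\kappa\ge1$. The covariance matrix $\Sigma^{(i)}$ of $X^{(i)}$ satisfies $\tr\,\Sigma^{(i)}\le1$.
\end{assumption}

The trace is the prior variance of the mean reward, so the last condition bounds the signal-to-noise ratio. The dependence between arms is unrestricted. The regret of an algorithm over $h$ rounds is
\[
R(h)=\Ep\sum_{t=1}^h\Big(\max_i\{a_i+\langle X^{(i)}(t),\theta^{(i)}\rangle\}-a_{I(t)}-\langle X^{(I(t))}(t),\theta^{(I(t))}\rangle\Big),
\]
where the expectation includes the coefficients. Always $0\le R(h)\le Ch$. The \emph{optimal regret} $R^*(h)$ is the infimum of $R(h)$ over all algorithms, including those that depend on $\mD$ and $h$.

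\subsection{Learning Curve of Covariance Matrix}
For a measure $\mu$ on $[0,1]$ of mass at most one, let
\[
F(s)=\int\frac{d\mu(\lambda)}{1+s\lambda},\qquad s\ge0 .
\]
Since $0\le -sF'(s)\le1/4$, the map $y\mapsto F(n/(1+y))$ on $[0,\infty)$ is nondecreasing and is a contraction with constant $1/4$. Its fixed point
\begin{equation}\label{eq:curve}
\mE(n)=F\Big(\frac{n}{1+\mE(n)}\Big),\qquad n\ge0,
\end{equation}
is the \emph{learning curve} of $\mu$. It is nonincreasing in $n$. For a covariance matrix with eigenvalues $\lambda_j$ we take $\mu=\sum_j\lambda_j\delta_{\lambda_j}$. Then \eqref{eq:curve} is the familiar approximation of the Bayes prediction error after $n$ i.i.d.\ samples \citep{sh02,dw18,cm24}. We put
\[
\rho(n)=\sqrt{\mE(0)-\mE(n)},\qquad \bar\rho=\sqrt{\mE(0)}=\sqrt{\tr\,\Sigma}.
\]
They describe the standard deviations of the learned part of the mean reward and of the whole. For a vector $n$ of counts, we write $\rho(n)=(\rho_i(n_i))_{i\in[K]}$ and $\bar\rho=(\bar\rho_i)_{i\in[K]}$.

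\subsection{Warm Start}
Let $N_0=\lceil T^{4/5}\rceil$ and $\eta=C_0T^{-4/5}$, where $C_0$ is a large constant.

\begin{definition}[Flat model]
A \emph{flat model} is the model above with two changes. Each offset $a_i$ is replaced by a known function $w_i(X)=a_i+\langle X^{(i)},m^{(i)}\rangle$ with $\|m^{(i)}\|_{\Sigma^{(i)}}\le\log T$. In addition to Assumption~\ref{asmp}, $\|\Sigma^{(i)}\|_{\op}\le\eta$ for all $i$.
\end{definition}

The \emph{warm start} draws each arm $N_0$ times in a fixed order. The posterior of an arm is then $N(\hat\theta_0,P_0)$. Write $\theta=\hat\theta_0+P_0^{1/2}\theta'$ and $X'=P_0^{1/2}X$. The mean reward becomes $a+\langle X,\hat\theta_0\rangle+\langle X',\theta'\rangle$, and $\theta'$ is conditionally standard normal.

\begin{lemma}\label{lem:warm}
Suppose Assumption~\ref{asmp}. With high probability over the warm start, the conditional model in the variables $(X',\theta')$ is flat.
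\end{lemma}

From now on we use these variables and drop the primes. Rounds and draws are counted from the end of the warm start.

\section{Greedy with Planned Bonus}

After round $t$, let $N(t)=(N_i(t))_i$ be the draw counts, and let $N(\hat\theta^{(i)}(t),P^{(i)}(t))$ be the posterior of arm $i$. Thus $P^{(i)}=(\Id+\sum xx^\top)^{-1}$, with the sum over the contexts at which arm $i$ was drawn, and $\hat\theta^{(i)}$ is the ridge estimator. The \emph{score} of arm $i$ in round $t$ is its posterior mean reward
\[
u_i(t)=w_i(X(t))+\langle X^{(i)}(t),\hat\theta^{(i)}(t-1)\rangle .
\]
The algorithm plans as if the second terms were independent normal variables with standard deviations $\rho_i(N_i)$. Let $g_1,\dots,g_K$ be standard normal and independent of each other and of $X\sim\mD$. For $b,\rho\in\R^K$, define
\[
H(b,\rho)=\Ep\max_i\{w_i(X)+b_i+\rho_ig_i\},\qquad G(b,\rho)=H(0,\bar\rho)-H(b,\rho).
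\]
For a horizon $h$, define $W_h$ on count vectors by $W_h(n)=0$ if $|n|=h$, and otherwise by
\begin{equation}\label{eq:dp}
W_h(n)=G\big((-W_h(n+\one_i))_{i\in[K]},\ \rho(n)\big).
\end{equation}
This table has $O(h^K)$ entries, whatever the dimension. Algorithm~\ref{alg:gpb} uses $-W_T(N+\one_i)$ as the bonus of arm $i$. The bonus does not depend on the current context.

\begin{algorithm}[h]
\caption{Greedy with Planned Bonus (GPB)}\label{alg:gpb}
\begin{algorithmic}
\REQUIRE Budget $T$ and context distribution $\mD$.
\STATE Run the warm start, and compute $W_T$ by \eqref{eq:dp}.
\FOR{$t=1,2,\dots$ until the budget is exhausted}
\STATE Observe $X(t)$ and draw $I(t)=\argmax_i\{u_i(t)-W_T(N(t-1)+\one_i)\}$.
\STATE Update the ridge estimator and the count of arm $I(t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theory of Greedy with Planned Bonus}

To compare GPB with every algorithm, we need statements about the posterior that hold under every selection rule.

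\subsection{Estimation Error under Adaptive Sampling}

The posterior expectation of $\|\hat\theta^{(i)}-\theta^{(i)}\|^2_{\Sigma^{(i)}}$ is $\tr(\Sigma^{(i)}P^{(i)})$. It depends on the selection rule essentially only through the number of draws.

\begin{lemma}\label{lem:curve}
In a flat model, under any algorithm, with high probability,
\[
\big|\tr(\Sigma^{(i)}P^{(i)}(t))-\mE_i(N_i(t))\big|\le C\sqrt\eta\log T\qquad\text{for all } i\in[K],\ t\le T.
\]
\end{lemma}

The counts also determine the joint distribution of the scores at a new context. Here $\Ep_X$ integrates over an independent context $X\sim\mD$ only.

\begin{lemma}\label{lem:score}
In a flat model, under any algorithm, for every $t\le T$,
\[
\Ep\sup_{b\in[-T^2,T^2]^K}\Big|\Ep_X\max_i\{w_i(X)+\langle X^{(i)},\hat\theta^{(i)}(t)\rangle+b_i\}-H\big(b,\rho(N(t))\big)\Big|=\tO(T^{-1/5}).
\]
\end{lemma}

\subsection{Optimal Regret}

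\begin{theorem}\label{thm:opt}
Suppose Assumption~\ref{asmp}. Then
\[
\big|R^*(T)-\Ep W_T(0)\big|=\tO(T^{4/5}),
\]
where the expectation is over the warm start, and GPB satisfies $R(T)\le R^*(T)+\tO(T^{4/5})$. In a flat model, $|R^*(h)-W_h(0)|=\tO(hT^{-1/5})$ for all $h\le T$.
\end{theorem}

If the original eigenvalues are at most $\eta$, the last statement applies with $w_i=a_i$ and no warm start. Up to $\tO(T^{4/5})$, the optimal regret is then a function of the offsets and eigenvalues alone. For example, it is the same for independent contexts as for one context shared by all arms.

\begin{proof}[Proof sketch of Theorem~\ref{thm:opt}]
By Lemma~\ref{lem:score}, $W_h$ solves the Bellman equation of the full Bayesian problem up to $\tO(T^{-1/5})$ per round, along the trajectory of any algorithm. Summing over rounds gives the lower bound, and the bonus rule attains it.
\end{proof}

\section{Adaptive Greedy with Planned Bonus (AGPB) Algorithm}

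GPB uses $\mD$ through the law of $w(X)\in\R^K$ and through the learning curves. The former is easy to estimate. The curves are needed at sample sizes that have not yet been reached.

\subsection{Estimator}

Let $x_1,\dots,x_n$ be the contexts of one arm in $n$ rounds of a flat model, whether or not the arm was drawn. For $0\le m<n$, compute
\[
y_m=x_{m+1}^\top\Big(\Id+\sum_{l\le m}x_lx_l^\top\Big)^{-1}x_{m+1}.
\]
Among measures of mass at most one on the grid $\{0,T^{-2},2T^{-2},\dots,1\}$, let $\hat\mu$ minimize
\begin{equation}\label{eq:lp}
\max_{0\le m<n}\Big|\hat F\Big(\frac m{1+y_m}\Big)-y_m\Big|,\qquad \hat F(s)=\int\frac{d\hat\mu(\lambda)}{1+s\lambda}.
\end{equation}
This is a linear program. Our forecast $\hat\mE$ is the learning curve of $\hat\mu$. The following lemma controls the extrapolation.

\begin{lemma}\label{lem:extra}
There is an absolute constant $C_1>1$ with the following property. Suppose $|F-\hat F|\le\delta$ on $[s_0/2,s_0]$, where $s_0>0$. Then for all $r\ge1$, all $s\in[s_0,rs_0]$, and all integers $k\ge1$,
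\[
|F(s)-\hat F(s)|\le C_1^k\delta+6F(s_0)\exp(-k/\sqrt r).
\]
\end{lemma}

In our application $\delta$ is polynomially small, so we can afford $k\asymp\log T$. This leads to the extrapolation factor
\[
L=\big\lfloor c_L(\log T/\log\log T)^2\big\rfloor ,
\]
where $c_L$ is a small absolute constant.

\begin{lemma}\label{lem:forecast}
In a flat model, let $N_0\le n\le T$. With high probability, for all integers $0\le m\le2Ln$,
\[
|\hat\mE(m)-\mE(m)|\le\mE(m)\log^{-8}T+T^{-1/3}.
\]
\end{lemma}

\subsection{Adaptive Greedy with Planned Bonus (AGPB)}

Let $\gamma=\log^{-3}T$ and $T_j=\lfloor T/L^j\rfloor$, and let $J$ be the largest $j$ with $T_j>N_0$. Define $\hat H$, $\hat G$, and $\hat W_h$ as in Section~3, using the forecasts $\hat\mE_i$ and the empirical law of $w(X)$. Algorithm~\ref{alg:agpb} runs in phases whose lengths grow by the factor $L$.

\begin{algorithm}[h]
\caption{Adaptive Greedy with Planned Bonus (AGPB)}\label{alg:agpb}
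\begin{algorithmic}
\REQUIRE Budget $T$. The algorithm stops when the budget is exhausted.
\STATE Run the warm start. Then draw arm $1$ for $N_0$ rounds and record all contexts.
\FOR{$j=J,J-1,\dots,0$}
\STATE From all contexts seen after the warm start, compute the forecasts \eqref{eq:lp} and the table $\hat W_{T_j}$.
\STATE Reset the estimators and counts to their values at the end of the warm start.
\FOR{$t=1,\dots,T_j$}
\STATE Observe $X(t)$ and draw $I(t)=\argmax_i\{u_i(t)-(1+\gamma)\hat W_{T_j}(N(t-1)+\one_i)\}$.
\STATE Update the ridge estimator and the count of arm $I(t)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adapt}
For every $p$, every choice of offsets, and every $\mD$ that satisfies Assumption~\ref{asmp}, the regret of AGPB satisfies
\begin{equation}\label{eq:adapt}
R(T)\le(1+3\log^{-3}T)\sum_{j\ge0}R^*(\lfloor T/L^j\rfloor)+O(T^{5/6}).
\end{equation}
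In particular,
\[
R(T)\le R^*(T)+C\,T\Big(\frac{\log\log T}{\log T}\Big)^2 .
\]
\end{theorem}

If $R^*(h)=\Theta(h^\alpha)$ for $h\le T$ with a fixed $\alpha>5/6$, then \eqref{eq:adapt} gives $R(T)=(1+o(1))R^*(T)$.

\begin{proof}[Proof sketch of Theorem~\ref{thm:adapt}]
By Lemma~\ref{lem:forecast}, the contexts seen before a phase predict the learning curves for the whole phase with a small relative error. Since $H$ is jointly convex, this causes only a small relative error in the regret. Each phase is therefore nearly optimal for its own length.
\end{proof}

\subsection{Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $K\ge2$. For every large $T$ there are a dimension $p\le3T$ and offsets with the following property. Every algorithm that is not given $\mD$ has
\[
R(T)\ge R^*(T)+c\,T\Big(\frac{\log\log T}{\log T}\Big)^2
\]
for some Gaussian $\mD$ that satisfies Assumption~\ref{asmp}. If $K\ge3$ and all offsets are zero, every such algorithm has $R(T)\ge R^*(T)+T/\log^6T$ for some $\mD$ that satisfies Assumption~\ref{asmp}.
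\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
We construct two random spectra whose laws share their first $\Theta(\log T)$ moments. They cannot be distinguished during the first $n\asymp T(\log\log T/\log T)^2$ rounds, but their learning curves separate later. Against an arm with a known reward there are two competing plans. One draws the unknown arm heavily from the start, and the other draws it rarely. We tune the known reward so that each spectrum favors a different plan. Whatever the agent does in the first $n$ rounds then costs $\Omega(n)$ under one of the two.
\end{proof}

\appendix

\section{Limitations}
\begin{itemize}
\item \textbf{Bayesian regret.} The prior and the noise level are known, and the regret is averaged over the prior. We do not prove the corresponding statements for a fixed coefficient vector of bounded norm, which is the setting of the theorems of \citet{ki23}.
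\item \textbf{Remainder terms.} We do not claim that the exponents $4/5$ and $5/6$ are optimal. The results identify the leading order of the regret only when it exceeds these terms.
\item \textbf{Number of arms.} We treat $K$ as a constant. The size of the table \eqref{eq:dp} is exponential in $K$.
\item \textbf{Zero offsets.} The matching lower bound uses a nonzero offset. For zero offsets and $K\ge3$, we determine the price only up to a power of $\log T$. For zero offsets and $K=2$, we prove only the upper bound.
\end{itemize}

\section{Comparison with Related Results}

Under diversity conditions on the contexts, the greedy algorithm is rate optimal or nearly so \citep{bbk21,kannan18}, and it matches the Bayesian regret of any algorithm up to polylogarithmic factors in $T$ \citep{rsvw23}. The bounds depend on the dimension. At the accuracy studied here, the bonus is necessary. In the instance of Appendix~\ref{app:lower} with $a=1/50$, greedy never draws arm $1$ and loses $\Omega(T)$ against the optimum.

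Several of our techniques have precedents. \citet{sh02} derived \eqref{eq:curve} heuristically by the method of characteristics. Adding rank-one terms while moving a spectral parameter is the idea of \citet{bss12}, and \citet{cm24} used such an interpolation for i.i.d.\ ridge regression. Our proof of Lemma~\ref{lem:curve} needs no cancellation between the steps, which is why it tolerates adaptive selection.

\citet{kv17,kv18} estimate a spectrum, and the explained variance, from fewer samples than the dimension. Extrapolation by a logarithmic factor is known from the unseen species problem \citep{osw16}. We borrow Chebyshev approximation and moment matching from that literature \citep{wy19}. The instability of extrapolating a population ridge bias curve is studied in \citet{left27}. The second moment formula for the spiked Wishart model is standard \citep{pwbm18}. These works concern estimation and testing, and do not address the allocation of draws in a bandit problem.

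\section{Proofs on Estimation Error}

We use two published inequalities. Let $X=MZ$ be as in Assumption~\ref{asmp}, with covariance $\Sigma$ of any trace, and let $\ell\ge1$. For a fixed symmetric matrix $A$ and a fixed vector $m$, each of
\begin{equation}\label{eq:hw}
|X^\top AX-\tr(\Sigma A)|\le\ell\,\|\Sigma^{1/2}A\Sigma^{1/2}\|_F,\qquad|\langle X,m\rangle|\le\ell\,\|m\|_\Sigma
\end{equation}
fails with probability at most $2\exp(-c\ell)$. The first is the Hanson--Wright inequality \citep[Theorem~1.1]{rv13}, and the second is the sub-Gaussian tail bound. Next, let $r=\tr\,\Sigma/\|\Sigma\|_{\op}$. The empirical covariance of $N$ independent copies of $X$ satisfies
\begin{equation}\label{eq:kl}
\|\hat\Sigma-\Sigma\|_{\op}\le C\|\Sigma\|_{\op}\big(\sqrt{(r+z)/N}+(r+z)/N\big)
\end{equation}
with probability at least $1-2\exp(-z)$ \citep{kl17}; see also \citet[Section~9.2]{v18}.

We take $\ell=C\log T$ with $C$ large enough for all union bounds below, which are over $T^{O(K)}$ events. The regret of one round has second moment $\tO(1)$. By the Cauchy--Schwarz inequality, events of probability $\tO(T^{-10})$ therefore contribute negligibly to the regret.

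\subsection{Proof of Lemma~\ref{lem:warm}}
Fix an arm, and let $S=\sum xx^\top$ over its warm-start contexts. The vector $(\Sigma+\eta\Id)^{-1/2}X$ has a covariance of norm at most $1$ and trace at most $1/\eta\le N_0/C_0$. Apply \eqref{eq:kl} to it with $z=N_0/C_0$. For large $C_0$ the bound is at most $1/2$, so $S/N_0\succeq\Sigma-\frac12(\Sigma+\eta\Id)$. Hence
\[
\Sigma\preceq2S/N_0+\eta\Id\preceq\eta(\Id+S)=\eta P_0^{-1}.
\]
Thus $X'=P_0^{1/2}MZ$ has a covariance of norm at most $\eta$ and trace at most $1$. Given the warm-start contexts, $\hat\theta_0\sim N(0,\Id-P_0)$. So $\|\hat\theta_0\|_\Sigma^2$ is a Gaussian quadratic form of mean at most one, and it is at most $\log^2T$ with high probability. This is the required bound for $m=P_0^{-1/2}\hat\theta_0$. \qed

\subsection{Proof of Lemma~\ref{lem:curve}}
Fix an arm. Let $x_1,x_2,\dots$ be its contexts at its successive draws, and let $S_m=\sum_{l\le m}x_lx_l^\top$. For $s\ge-1/(2\eta)$, put
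\[
B_m(s)=\Sigma^{1/2}(\Id+S_m+s\Sigma)^{-1}\Sigma^{1/2}.
\]
Since $B_m(s)\preceq B_0(s)$, we have $\|B_m(s)\|_{\op}\le(s+1/\eta)^{-1}$ and $\tr B_m(s)\le2$. From a deterministic $s_0\ge0$, define
\[
f_m=\tr B_m(s_m),\qquad s_{m+1}=s_m-\frac1{1+f_m},
\]
and stop if the sequence falls below $-1/(2\eta)$. Note that $f_0=F(s_0)$.

\textbf{One step.} Write $f=f_{m-1}$, $Q=(\Id+S_{m-1}+s_m\Sigma)^{-1}$, $B=B_{m-1}(s_m)$, and $\beta_m=(s_m+1/\eta)^{-1}$. Then $\tr B^j\le2\beta_m^{j-1}$. The Woodbury identity gives $B_{m-1}(s_{m-1})=B(\Id+B/(1+f))^{-1}$. Together with the Sherman--Morrison formula, this yields
\begin{equation}\label{eq:step}
\tr B-f=\frac{\tr B^2}{1+f}+O(\beta_m^2),\qquad \tr B-f_m=\frac{x_m^\top Q\Sigma Qx_m}{1+x_m^\top Qx_m}.
\end{equation}
In each round, the matrix $Q$ that would be used if the arm were drawn is determined by the past. By a union bound, \eqref{eq:hw} holds with $A=Q$ and $A=Q\Sigma Q$ for the arm's context in \emph{every} round, and therefore in the selected rounds. This gives
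\[
x_m^\top Qx_m=f+O(\ell\beta_m^{1/2}),\qquad x_m^\top Q\Sigma Qx_m=\tr B^2+O(\ell\beta_m^{3/2}).
\]
Substituting in \eqref{eq:step}, we get $|f_m-f_{m-1}|\le C\ell\beta_m^{3/2}$. Each step decreases $s_m$ by at least $1/3$, so $\sum_m\beta_m^{3/2}\le C\sqrt\eta$. Hence $|f_m-f_0|\le\delta:=C\ell\sqrt\eta$ as long as the recursion has not stopped.

\textbf{Conclusion.} For $n\in[T]$, use the two starting points $s_0^\pm=\exp(\pm2\delta)\,n/(1+\mE(n))$. As $|sF'(s)|\le1/4$, we have $|f_0-\mE(n)|\le\delta/2$. Thus $|f_m-\mE(n)|\le2\delta$, and each decrement of $s_m$ is within a factor $\exp(2\delta)$ of $1/(1+\mE(n))$.

By induction, $s_m^\pm\ge-5\delta T$ for $m\le n$. Since $\delta T=\tO(T^{3/5})$, the recursion does not stop. The same bounds on the decrements give $s_n^+\ge0\ge s_n^-$. The function $s\mapsto\tr B_n(s)$ is nonincreasing. So $\tr B_n(0)=\tr(\Sigma(\Id+S_n)^{-1})$ lies between $f_n^+$ and $f_n^-$, and both are within $2\delta$ of $\mE(n)$. A union bound over $n$ and the arms completes the proof. \qed

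\subsection{Proof of Lemma~\ref{lem:score}}
Suppose arm $i$ is drawn in round $t$, with context $x$ and current posterior covariance $P$. The Gaussian update is
\[
\hat\theta^{(i)}\leftarrow\hat\theta^{(i)}+\zeta_td_t,\qquad P^{(i)}\leftarrow P-d_td_t^\top,\qquad d_t=\frac{Px}{\sqrt{1+x^\top Px}} .
\]
The standardized innovation $\zeta_t$ is $N(0,1)$ given everything observed before the reward. Let $\sigma_t=\|d_t\|_{\Sigma^{(I(t))}}$. Since $0\preceq P^{(i)}\preceq\Id$ at all times,
\begin{equation}\label{eq:qv}
\sigma_t^2\le\eta,\qquad\sum_t\sigma_t^2\le K.
\end{equation}

Let $\Psi(z,r)=\Ep\max_i(z_i+\sqrt{r_i}g_i)$. It is $1$-Lipschitz in each $z_i$ and in each $\sqrt{r_i}$. For $r_i>0$, we have $0\le2\partial_{r_i}\Psi=\partial^2_{z_i}\Psi\le r_i^{-1/2}$. For $\alpha^2\le r_i$ and standard normal $\zeta$,
\begin{equation}\label{eq:heat}
\Ep_\zeta\Psi(z+\alpha\zeta\one_i,\ r-\alpha^2\one_i)=\Psi(z,r).
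\end{equation}

\textbf{A martingale.} Let $r_0=\ell\sqrt\eta$. Fix $b$ in a grid of mesh $1/T$ in $[-T^2,T^2]^K$, and fix $\nu\in(r_0\mathbb Z\cap[0,2])^K$. For a test context $X$, define
\[
z_i(t)=w_i(X)+b_i+\langle X^{(i)},\hat\theta^{(i)}(t)\rangle,\qquad r_i(t)=\nu_i-X^{(i)\top}(\Id-P^{(i)}(t))X^{(i)}.
\]
Let $\alpha_t=\langle X^{(I(t))},d_t\rangle$. Round $t$ adds $\alpha_t\zeta_t$ to $z_{I(t)}$ and subtracts $\alpha_t^2$ from $r_{I(t)}$. Let $\chi_t$ be the indicator of $\min_ir_i(t-1)\ge2r_0$, and put
\[
D_t=\Ep_X\Big[\chi_t\,1\{\alpha_t^2\le r_0\}\big(\Psi(z(t),r(t))-\Psi(z(t-1),r(t-1))\big)\Big].
\]
By \eqref{eq:heat}, $D_t$ has mean zero over $\zeta_t$. Let $m_t^{(i)}=\Ep_X[\chi_t\,\partial_{z_i}\Psi(z(t-1),r(t-1))X^{(i)}]$. Taylor's formula and the inequality $|\alpha|1\{\alpha^2>r_0\}\le\alpha^2/\sqrt{r_0}$ give
\[
|D_t|\le C(1+\zeta_t^2)\big(|\langle m_t^{(I(t))},d_t\rangle|+\sigma_t^2/\sqrt{r_0}\big).
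\]
Each $m_t^{(i)}$ is determined before round $t$ and has Euclidean norm at most $\sqrt\eta$. Hence $\|P^{(i)}(t-1)m_t^{(i)}\|_{\Sigma^{(i)}}\le\eta$. Applying \eqref{eq:hw} to all arms in all rounds, we get $|\langle m_t^{(I(t))},d_t\rangle|\le\ell\eta$ for all $t$ with high probability. Replace $D_t$ by zero if this fails, which is decided before $\zeta_t$ is seen.

Now $|D_t|\le c_t(1+\zeta_t^2)$, where $c_t$ is known before $\zeta_t$. By \eqref{eq:qv},
\[
\sum_tc_t^2\le\varsigma^2:=C(T\ell^2\eta^2+\eta/r_0)=\tO(T^{-2/5}).
\]
For $|\lambda|\le c/\varsigma$, the conditional expectation of $\exp(\lambda D_t)$ is at most $\exp(C\lambda^2c_t^2)$. By Markov's inequality, with high probability,
\begin{equation}\label{eq:mart}
\Big|\sum_{s\le t}D_s\Big|\le\ell\varsigma=\tO(T^{-1/5})\quad\text{for all grid points }(b,\nu).
\end{equation}

\textbf{Telescoping.} Work on the event where \eqref{eq:mart} and Lemma~\ref{lem:curve} hold and $\max_s|\zeta_s|\le\ell$. Choose $\nu$ in the grid with
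\[
\nu_i-\tr\big(\Sigma^{(i)}(\Id-P^{(i)}(t))\big)\in[3r_0,4r_0]\quad\text{for all }i.
\]
We have $\|\Sigma^{(i)}\|_F\le\sqrt\eta$. By \eqref{eq:hw}, outside a set of test contexts of probability $T^{-10}$, we have $r_i(t)\in[2r_0,5r_0]$ for all $i$ and $\alpha_s^2\le\ell^2\eta\le r_0$ for all $s\le t$.

For these contexts all the indicators equal one, because $r_i$ is nonincreasing in time. Their increments sum to
\[
\Psi(z(t),r(t))-\Psi(z(0),\nu)=\max_iz_i(t)-\Psi(z(0),\nu)+O(\sqrt{r_0}).
\]
For any context, both the sum of the truncated increments and $\max_iz_i(t)-\Psi(z(0),\nu)$ are at most $C+\sum_s|\alpha_s|(1+\ell)$ in absolute value. By the Cauchy--Schwarz inequality, the exceptional contexts contribute $O(1/T)$. Therefore
\[
\Ep_X\max_iz_i(t)=H(b,\sqrt\nu)+\tO(T^{-1/5}).
\]
By Lemma~\ref{lem:curve}, $|\sqrt{\nu_i}-\rho_i(N_i(t))|\le C\sqrt{r_0}=\tO(T^{-1/5})$. This proves the bound on the grid. It extends to all $b$ because both sides are Lipschitz in $b$. Off the event, the supremum in the lemma is at most $C+\sum_i\|\hat\theta^{(i)}(t)\|_{\Sigma^{(i)}}$, which has a bounded second moment. \qed

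\section{Proofs for GPB}

\begin{lemma}\label{lem:verify}
Consider a flat model and $h\le T$. Let $V$ be a function on count vectors with $|V|\le T^2$ and $V(n)=0$ for $|n|=h$. Define
\[
\mathcal BV(n)=G\big((-V(n+\one_i))_i,\rho(n)\big)-V(n).
\]
Every algorithm satisfies
\[
R(h)\ge V(0)+\sum_{t<h}\Ep\,\mathcal BV(N(t))-\tO(hT^{-1/5}).
\]
For the rule $I(t)=\argmax_i\{u_i(t)-V(N(t-1)+\one_i)\}$, the two sides differ by $\tO(hT^{-1/5})$.
\end{lemma}

\begin{proof}
Given $X$, the variables $\langle X^{(i)},\theta^{(i)}\rangle$ are independent and normal with variances $\|X^{(i)}\|^2$. Moreover, $\Ep|\|X^{(i)}\|^2-\bar\rho_i^2|\le C\sqrt\eta$. So the expected reward of the best arm is $H(0,\bar\rho)+O(T^{-1/5})$. The expected reward of the algorithm in round $t$ is $\Ep u_{I(t)}(t)$. Given the past,
\[
\Ep\big[H(0,\bar\rho)-u_{I(t)}(t)+V(N(t))\mid\text{past}\big]\ge H(0,\bar\rho)-\Ep\big[\max_i\{u_i(t)-V(N(t-1)+\one_i)\}\mid\text{past}\big],
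\]
with equality for the stated rule. By Lemma~\ref{lem:score}, the right side equals $V(N(t-1))+\mathcal BV(N(t-1))$, up to an error whose absolute value has mean $\tO(T^{-1/5})$. Take expectations and sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The function $H$ is jointly convex in $(b,\rho)$ and even in each $\rho_i$. It is therefore nondecreasing in each $\rho_i\ge0$. Backward induction gives
\[
0\le W_h(n)\le h\big(H(0,\bar\rho)-\Ep w_1(X)\big),
\]
which is $\tO(T)$ in a flat model. Since $\mathcal BW_h=0$, Lemma~\ref{lem:verify} proves the statement for flat models. It also shows that the bonus rule attains it.

In the general model, give the algorithm an independent warm-start sample for free. It may ignore the sample, so
\begin{equation}\label{eq:free}
R^*(h)\ge\Ep R^*_{\mathrm{cond}}(h),
\end{equation}
where $R^*_{\mathrm{cond}}$ is the optimal regret in the conditional model. By Lemma~\ref{lem:warm}, $R^*(T)\ge\Ep W_T(0)-\tO(T^{4/5})$. Here the failure event is negligible because $W_T(0)/T$ has a bounded second moment.

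GPB incurs regret $O(N_0)$ in the warm start and then follows the bonus rule for fewer than $T$ rounds. The regret of each round is nonnegative, so its total is at most $\Ep W_T(0)+\tO(T^{4/5})$.
\end{proof}

\section{Proofs for AGPB}

\subsection{Proof of Lemma~\ref{lem:extra}}
We use a classical fact: a polynomial of degree $k$ that is bounded by one on $[0,1]$ has coefficients of size at most $7^k$. Indeed, the Bernstein--Walsh inequality bounds it by $7^k$ on the unit disk, and Cauchy's formula applies.

Put $x=s_0\lambda/(1+s_0\lambda)\in[0,1]$ and $s=s_0(1+y)$, so that $1+s\lambda=(1+s_0\lambda)(1+yx)$. Let $\nu$ be the image under $\lambda\mapsto x$ of the signed measure $(\mu-\hat\mu)/(1+s_0\lambda)$. Its total variation is at most $A:=2F(s_0)+\delta$, and
\[
F(s)-\hat F(s)=\Delta(y):=\int\frac{d\nu(x)}{1+yx}.
\]
Let $m_j=\int x^jd\nu$ and $\epsilon=1/2000$. For $z\in[0,1]$, the series $\Delta(-\epsilon z)=\sum_jm_j\epsilon^jz^j$ is bounded by $\delta$. Its truncation at degree $2k$ is thus bounded by $\delta+A\epsilon^{2k}$. By the coefficient bound,
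\begin{equation}\label{eq:mom}
|m_j|\le(49/\epsilon)^k\delta+A(49\epsilon)^k\qquad(j\le k).
\end{equation}

Let $0<y\le r$, and let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. Then
\[
f(x)=\frac1{1+yx}\Big(1-\frac{\mathcal T_k(1-2x)}{\mathcal T_k(1+2/y)}\Big)
\]
is a polynomial of degree $k-1$ that is bounded by $2$ on $[0,1]$. On that interval it differs from $1/(1+yx)$ by at most
\[
1/\mathcal T_k(1+2/r)\le2(1+2/\sqrt r)^{-k}\le2\exp(-k/\sqrt r).
\]
The absolute values of its coefficients sum to at most $2k7^k\le14^k$. With \eqref{eq:mom},
\[
|\Delta(y)|\le2A\exp(-k/\sqrt r)+(686/\epsilon)^k\delta+A(686\epsilon)^k.
\]
Since $686\epsilon<\exp(-1)$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:forecast}}
Let $r_0=\ell\sqrt\eta$. Apply Lemma~\ref{lem:curve} to the algorithm that always draws the given arm. Together with \eqref{eq:hw}, it shows that $|y_m-\mE(m)|\le Cr_0$ for all $m<n$ with high probability.

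Rounding $\mu$ to the grid changes $F$ on $[0,T]$ by at most $1/T$. So the minimum of \eqref{eq:lp} is $O(r_0)$. The contraction property gives $|\hat\mE(m)-y_m|\le Cr_0$. Hence $|\hat\mE(m)-\mE(m)|\le Cr_0$ for $m<n$, which proves the claim in that range.

Let $s_m=m/(1+\mE(m))\in[m/2,m]$. For every $m$, the contraction property gives
\begin{equation}\label{eq:equiv}
\tfrac34|\hat\mE(m)-\mE(m)|\le|\hat F(s_m)-F(s_m)|\le\tfrac54|\hat\mE(m)-\mE(m)|.
\end{equation}
Both $F$ and $\hat F$ are $1/4$-Lipschitz in $\log s$. Consequently $\mE$ is $1/3$-Lipschitz in $\log m$, and $\log(s_{m+1}/s_m)=O(1/m)$. As $1/n\le r_0$, we obtain $|\hat F-F|\le Cr_0$ on all of $[n/8,n/4]$.

Apply Lemma~\ref{lem:extra} with $s_0=n/4$, $r=8L$, and $k=\lfloor\log T/(20\log C_1)\rfloor$. Choose $c_L$ so small that $k/\sqrt{8L}\ge11\log\log T$. For $n\le m\le2Ln$, we have $s_m\in[s_0,8Ls_0]$. Since $sF(s)$ is nondecreasing, $F(s_0)\le8LF(s_m)=8L\mE(m)$. Thus
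\[
|\hat F(s_m)-F(s_m)|\le CT^{1/20}r_0+48L\,\mE(m)\log^{-11}T.
\]
Since $T^{1/20}r_0=\tO(T^{-7/20})$, the claim follows from \eqref{eq:equiv}. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

\begin{lemma}\label{lem:convex}
Let $\rho,\rho'\in\prod_i[0,\bar\rho_i]$ satisfy $\bar\rho-\rho\le(1+\gamma)(\bar\rho-\rho')$ coordinatewise. Then $G((1+\gamma)b,\rho)\le(1+\gamma)G(b,\rho')$ for all $b$.
\end{lemma}
\begin{proof}
The hypothesis says that $\rho'\le(\rho+\gamma\bar\rho)/(1+\gamma)$. By monotonicity and joint convexity,
\[
(1+\gamma)H(b,\rho')\le H((1+\gamma)b,\rho)+\gamma H(0,\bar\rho).
\]
Subtract both sides from $(1+\gamma)H(0,\bar\rho)$.
\end{proof}

Condition on a warm start that yields a flat model, and consider the phase of length $h=T_j$. Its forecasts use $n'\ge\max(N_0,T_{j+1})$ rounds of contexts, so $h\le2Ln'$. With high probability, three facts hold.
\begin{itemize}
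\item The bound of Lemma~\ref{lem:forecast} holds for every arm.
\item All recorded values of $w(X)$ are $\tO(1)$, so $0\le\hat W_h\le\tO(T)$.
\item We have $|\hat H-H|=\tO(N_0^{-1/2})$ on $[-T^2,T^2]^K\times[0,1]^K$.
\end{itemize}
For the last fact, $\hat H(b,\rho)$ is an average of a Lipschitz function of $n'$ independent copies of the sub-Gaussian vector $w(X)$. It is also Lipschitz in $(b,\rho)$, so a union bound over a grid suffices.

Condition on these earlier contexts. They are independent of the coefficients, and the phase ignores the r\hspace{0pt}ewards received between the warm start and its own beginning. The phase is therefore a run of a bonus rule in the flat model.

\textbf{Relative error of $\hat\rho$.} Fix an arm and a count, and omit them from the notation. Let $\omega=\log^{-4}T$, $d=\bar\rho-\rho$, and $x=|\hat\rho-\rho|$. The proof of Lemma~\ref{lem:forecast} gives $|\hat\mE(0)-\mE(0)|\le T^{-1/3}$. Since $\mE=d^2+2d\rho$,
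\[
x\max(x,\rho)\le|\hat\rho^2-\rho^2|\le\omega^2(d^2+2d\rho)+2T^{-1/3}.
\]
If $x$ exceeded both $4\omega d$ and $2T^{-1/6}$, the right side would be at most $(1/16+\omega/2+1/2)\,x\max(x,\rho)$, which is a contradiction.

Hence there is a $\rho'$ between $\rho$ and $\hat\rho$ with $|\rho'-\rho|\le4\omega d$ and $|\rho'-\hat\rho|\le2T^{-1/6}$. As $\gamma\ge8\omega$, Lemma~\ref{lem:convex} applies to the resulting vectors in both orders. Moreover, $|\hat G(b,\hat\rho)-G(b,\rho')|\le CT^{-1/6}$. So for $|n|\le h$ and $\|b\|_\infty\le T^2/2$,
\begin{align}
\hat G((1+\gamma)b,\hat\rho(n))&\le(1+\gamma)G(b,\rho(n))+CT^{-1/6},\label{eq:cmp1}\\
G((1+\gamma)b,\rho(n))&\le(1+\gamma)\hat G(b,\hat\rho(n))+CT^{-1/6}.\label{eq:cmp2}
\end{align}

\textbf{Regret of the phase.} The function $\hat G$ is nonincreasing in $b$, and subtracting a constant from all coordinates of $b$ adds that constant to $\hat G$. Backward induction with \eqref{eq:cmp1} therefore gives
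\[
\hat W_h(0)\le(1+\gamma)W_h(0)+ChT^{-1/6}.
\]
By \eqref{eq:cmp2}, the function $V=(1+\gamma)\hat W_h$ has $\mathcal BV\le CT^{-1/6}$. By Lemma~\ref{lem:verify} and Theorem~\ref{thm:opt}, the regret of the phase is at most
\[
(1+\gamma)^2W_h(0)+ChT^{-1/6}\le(1+3\gamma)R^*_{\mathrm{cond}}(h)+C'hT^{-1/6}.
\]
Take expectations, use \eqref{eq:free}, and sum over the phases. The initial rounds add $O(N_0)$, and stopping at the budget can only reduce the regret. This proves \eqref{eq:adapt}. The second claim follows from $R^*(h)\le Ch$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Arm $1$ has offset $0$ and context $N(0,\Sigma)$. Every other arm has context $0$ and offset $a\in[a_0,1]$, where $a_0=1/50$ and $a$ is chosen below. The \emph{gain} of an algorithm is its expected total reward minus $aT$. Thus $R(T)-R^*(T)$ is the optimal gain minus the algorithm's gain.

Fix $\delta_1\in(0,1/3)$ with $\sqrt{8\delta_1\log(1/\delta_1)}\le a_0/2$, and let $\delta_2=(a_0\delta_1/4)^2$. Then fix a sufficiently small absolute constant $\delta\le\delta_2/1024$. Define $k,\Gamma,\Lambda$, and $n$ by
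\[
k=\lceil4\log_2T\rceil,\qquad\sqrt\Gamma\log\Gamma=\frac{16k}{\sqrt{\delta_2}},\qquad\Lambda=\frac{\Gamma+1}T,\qquad n=\Big\lfloor\frac\delta{4\Lambda}\Big\rfloor .
\]
Then $\Gamma\asymp(\log T/\log\log T)^2$ and $n\asymp T/\Gamma$. We prove a lower bound of $cn$.

\subsection{Two Spectra}
For $0\le j\le k$, let
\[
x_j=\frac1T+\frac\Gamma{2T}\Big(1-\cos\frac{j\pi}k\Big)\in[1/T,\Lambda].
\]
Let $\omega_j=2\delta/k$, except that $\omega_0=\omega_k=\delta/k$. By the discrete orthogonality of cosines, $\sum_j(-1)^j\omega_jf(x_j)=0$ for every polynomial $f$ of degree less than $k$.

Let the probability distribution $\pi_A$ give mass $\omega_j/(Tx_j)$ to $x_j$ for odd $j$, and the remaining mass to $0$. Define $\pi_B$ in the same way with even $j$. Their moments agree up to order $k$.

Under hypothesis $\mathsf H\in\{A,B\}$, the eigenvectors of $\Sigma$ are Haar distributed, and its eigenvalues form four blocks:
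\begin{enumerate}
\item $T$ eigenvalues equal to $1/(2T)$;
\item $\lfloor\delta T^{0.9}\rfloor$ eigenvalues equal to $T^{-0.9}$;
\item $4n$ eigenvalues equal to $\Lambda$;
\item $T$ eigenvalues drawn independently from $\pi_{\mathsf H}$.
\end{enumerate}
So $p\le3T$. Let $\mu_{\mathsf H}$ be the mean of the measure $\mu=\sum_j\lambda_j\delta_{\lambda_j}$, and let $F_{\mathsf H}$, $\mE_{\mathsf H}$, and $\rho_{\mathsf H}$ be the functions associated with $\mu_{\mathsf H}$. The two means have the same mass, which is at most $1/2+3\delta$.

The expected total variation norm of $\mu-\mu_{\mathsf H}$ is at most $(k+1)\Lambda\sqrt T$. Call $\Sigma$ \emph{typical} if this norm is at most $T^{-1/3}$, which has probability $1-o(1)$. A typical $\Sigma$ gives a flat model, and its function $\rho$ is uniformly within $CT^{-1/6}$ of $\rho_{\mathsf H}$.

We have $\rho_{\mathsf H}(m)^2=\int\frac{s\lambda}{1+s\lambda}d\mu_{\mathsf H}$ for some $s\in[m/2,m]$. For $m\le T$, it follows that
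\begin{equation}\label{eq:vb}
\frac m{12T}\le\rho_{\mathsf H}(m)^2\le\frac m{4T}+3\delta,\qquad\text{and}\qquad\rho_{\mathsf H}(m)^2\ge\frac\delta3\ \text{ if }m\ge2T^{0.9}.
\end{equation}

\begin{lemma}\label{lem:sep}
We have $\rho_A\ge\rho_B$ everywhere. Moreover, $\rho_A-\rho_B\ge c\Gamma^{-3/4}$ on $[\delta_2T,T]$, and $\rho_A-\rho_B\le C/\Gamma$ on $[0,\delta T]$.
\end{lemma}
\begin{proof}
For $s>0$, define $\phi>0$ by $\sinh^2(\phi/2)=(1+T/s)/\Gamma$. Then
\[
1+sx_j=\frac{s\Gamma}{2T}\Big(\cosh\phi-\cos\frac{j\pi}k\Big).
\]
Expand $\sinh\phi/(\cosh\phi-\cos\vartheta)=\sum_{r\in\mathbb Z}\exp(-|r|\phi)\cos r\vartheta$. The alternating sum over $j$ retains only the odd multiples $r$ of $k$. Hence
\[
\Delta(s):=F_B(s)-F_A(s)=\sum_j\frac{(-1)^j\omega_j}{1+sx_j}=\frac{4\delta T}{s\Gamma\sinh\phi\,\sinh k\phi}>0 .
\]
By the contraction property, $\rho_A(m)^2-\rho_B(m)^2=\mE_B(m)-\mE_A(m)$ lies in $[\Delta(s),\frac43\Delta(s)]$, where $s=m/(1+\mE_B(m))\in[m/2,m]$.

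If $m\in[\delta_2T,T]$, then $\phi\le4/\sqrt{\delta_2\Gamma}$. So $k\phi\le\frac14\log\Gamma$, and $\Delta(s)\ge c\Gamma^{-3/4}$. If $0<m\le\delta T$, then $\phi\ge1/\sqrt{\delta\Gamma}$, so $k\phi\ge2\log\Gamma$. Since $T/(s\Gamma)\le\sinh\phi$, we get $\Delta(s)\le C\Gamma^{-2}$. Finally, use
\[
\tfrac12(\rho_A^2-\rho_B^2)\le\rho_A-\rho_B\le(\rho_A^2-\rho_B^2)^{1/2}. \qedhere
\]
\end{proof}

\subsection{Indistinguishability}

\begin{lemma}\label{lem:tv}
For any algorithm that is not given $\mD$, the laws of the first $n$ rounds under $A$ and $B$ are within $1/T$ in total variation.
\end{lemma}
\begin{proof}
Given the $n\times p$ context matrix, the law of the actions and rewards is the same under both hypotheses. By rotation invariance, so is the law of the context matrix given its $n\times n$ Gram matrix. The Gram matrix is $\sum_j\lambda_jz_jz_j^\top$ with independent $z_j\sim N(0,\Id_n)$.

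Change the laws of the $T$ eigenvalues in block 4 one at a time. At each step, keep block 3 and the eigenvalue being changed. All other terms are an independent additive noise. It suffices to show that the two laws of
\[
\sum_{j\le4n}z_jz_j^\top+(1-\alpha)zz^\top,\qquad\alpha=1-\lambda/\Lambda,\quad\lambda\sim\pi_{\mathsf H},
\]
are within $T^{-2}$. This is the Gram matrix of $n$ samples from $N(0,\Id_{4n+1}-\alpha vv^\top)$, where $v$ is a uniform unit vector.

We may assume $\alpha<1$. Indeed, multiplying $\alpha$ by a constant below one preserves the matching of moments, and total variation is lower semicontinuous as that constant tends to one.

Let $\mathcal L_\alpha$ be the likelihood ratio of the samples with respect to $\alpha=0$, averaged over $v$. Write $(x)_j=x(x+1)\cdots(x+j-1)$. A Gaussian integral gives
\[
\Ep_0[\mathcal L_\alpha\mathcal L_{\alpha'}]=\Ep(1-\alpha\alpha'\langle v,v'\rangle^2)^{-n/2}=\sum_{j\ge0}\frac{(n/2)_j(1/2)_j}{j!\,(2n+1/2)_j}(\alpha\alpha')^j .
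\]
The $j$-th coefficient is at most $t_j=(n/2)_j/(2n)_j$. The moments of $\alpha$ agree up to order $k$, and differ by at most one afterwards. So the squared $L^2$ distance between the two mixed likelihood ratios is at most $\sum_{j>k}t_j$. The identity
\[
(3n/2-1)t_j=(2n+j-1)t_j-(2n+j)t_{j+1}
\]
shows that this sum is at most $2t_{k+1}$. Since $t_{j+1}\le t_j/2$ for $j\le n$, it is at most $2^{-k}\le T^{-4}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Reduction to a Control Problem}
Let $\psi(q)=\varphi(\Phi^{-1}(q))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. It is the largest value of $\Ep[g1_E]$ over events $E$ of probability $q$. We have $\psi(0)=\psi(1)=0$ and $\psi''=-1/\psi\le-2$. Moreover,
\begin{equation}\label{eq:psi}
\psi(q)\le q\sqrt{2\log(1/q)},\qquad2\psi(q/2)-\psi(q)\ge q^2/2 .
\end{equation}
The first inequality follows from $q\exp(\lambda\Ep[g\mid E])\le\exp(\lambda^2/2)$, and the second from the concavity of $\psi(q)+q^2$.

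A \emph{path} is a measurable function $q:[0,T]\to[0,1]$. Put $Q(t)=\int_0^tq$ and
\[
\mJ_{\mathsf H}(q)=\int_0^T\big\{\rho_{\mathsf H}(Q(t))\,\psi(q(t))-aq(t)\big\}dt .
\]
An algorithm defines a random path. On $(t-1,t]$, it equals the conditional probability $q_t$ of drawing arm $1$ in round $t$, given the past and $\Sigma$.

\begin{lemma}\label{lem:reduce}
For every typical $\Sigma$ under $\mathsf H$ and every algorithm,
\[
R(T)-R^*(T)\ge\Ep\big[\sup\mJ_{\mathsf H}-\mJ_{\mathsf H}(q)\big]-O(T^{5/6}).
\]
\end{lemma}
\begin{proof}
Given the past, the score of arm $1$ is centered normal with standard deviation $\|\hat\theta^{(1)}(t-1)\|_\Sigma$. The conditional gain of round $t$ is thus at most $\|\hat\theta^{(1)}(t-1)\|_\Sigma\,\psi(q_t)-aq_t$. Equality holds for the rule that draws arm $1$ when its score is in the top $q_t$ fraction, with random tie breaking.

Apply Lemma~\ref{lem:score} with $b=(0,-a,\dots,-a)$. It gives
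\[
\Ep\big|\|\hat\theta^{(1)}(t)\|_\Sigma-\rho_{\mathsf H}(N_1(t))\big|=O(T^{-1/6}).
\]
The process $N_1(t)-Q(t)$ is a martingale with variance at most $t$. The function $\rho_{\mathsf H}^2$ is $CT^{-0.9}$-Lipschitz, because $|F_{\mathsf H}'|\le T^{-0.9}$. So replacing $N_1$ by $Q$ costs $O(T^{-1/5})$ per round. The algorithm's gain is therefore at most $\Ep\mJ_{\mathsf H}(q)+O(T^{5/6})$.

Conversely, take any deterministic path. An algorithm that knows $\Sigma$ can use the threshold rule with $q_t$ equal to the average of the path over $(t-1,t]$. By the concavity of $\psi$ and the same estimates, its gain is at least the value of the path minus $O(T^{5/6})$.
\end{proof}

\subsection{Two Competing Plans}

\begin{lemma}\label{lem:plans}
There is an $a\in[a_0,1]$ with the following two properties.
\begin{itemize}
\item Every path with $Q(n)\le2n/3$ has $\mJ_A(q)\le\sup\mJ_A-cn$.
\item Every path with $Q(n)\ge n/3$ has $\mJ_B(q)\le\sup\mJ_B-cn$.
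\end{itemize}
\end{lemma}
\begin{proof}
Let $x=Q(T)/T$. Call a path \emph{low} if $x\le\delta$, and \emph{high} if $x\ge\delta_1$. Let $M^{\rm lo}_{\mathsf H}$ and $M^{\rm hi}_{\mathsf H}$ be the suprema of $\mJ_{\mathsf H}$ over these two classes. The zero path shows that $M^{\rm lo}_{\mathsf H}\ge0$. By Jensen's inequality, \eqref{eq:vb}, and \eqref{eq:psi},
\begin{equation}\label{eq:jb}
\mJ_{\mathsf H}(q)\le Tx\Big(\sqrt{2(x/4+3\delta)\log(1/x)}-a\Big).
\end{equation}
By the choice of $\delta_1$, a path that is neither low nor high has value at most $-a_0\delta T/2\le-n$. Such paths satisfy both conclusions.

\textbf{Choice of $a$.} For $a=a_0$, the high path $q\equiv1/2$ has value at least $0.04T$ by \eqref{eq:vb}. Low paths have value at most $T\psi(\delta)\le0.01T$. For $a=1$ and a high path, use $x/4+3\delta\le x$ and $\sqrt{2x\log(1/x)}\le0.9$ in \eqref{eq:jb}. This gives $M_B^{\rm hi}\le-0.1\delta_1T$. Both suprema are continuous in $a$, so we can choose $a$ with
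\begin{equation}\label{eq:tieB}
M_B^{\rm hi}=M_B^{\rm lo}-n .
\end{equation}

Take a high path with $\mJ_B(q)\ge M_B^{\rm hi}-1\ge-n-1$. It satisfies $\int\rho_B(Q)\psi(q)\ge a_0\delta_1T/2$. The times with $Q\le\delta_2T$ contribute at most $\sqrt{\delta_2}\,T=a_0\delta_1T/4$ to this integral. Hence $\int_{\{Q>\delta_2T\}}\psi(q)\ge a_0\delta_1T/4$. Lemma~\ref{lem:sep} now gives
\[
M_A^{\rm hi}\ge M_B^{\rm hi}+cT\Gamma^{-3/4}-1,\qquad M_A^{\rm lo}\le M_B^{\rm lo}+CT/\Gamma .
\]
Since $n\asymp T/\Gamma$ and $\Gamma\to\infty$,
\begin{equation}\label{eq:tieA}
M_A^{\rm hi}\ge M_A^{\rm lo}+n .
\end{equation}
By \eqref{eq:tieB} and \eqref{eq:tieA}, it remains to treat low paths under $B$ and high paths under $A$.

\textbf{Time changes.} We improve these paths by two changes of time on a measurable set $E$. Both preserve the range of $Q$ and the total cost $a\int q$.
\begin{itemize}
\item \emph{Slowing down} replaces $dt$ by $2\,dt$ and $q$ by $q/2$. It uses extra time $|E|$. By \eqref{eq:psi}, it gains at least $\frac12\int_E\rho_{\mathsf H}(Q)q^2$.
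\item \emph{Speeding up} replaces $dt$ by $q\,dt$ and $q$ by $1$. It frees time $\int_E(1-q)$ and loses $\int_E\rho_{\mathsf H}(Q)\psi(q)$.
\end{itemize}
If the resulting path is shorter than $T$, we extend it by $q=0$.

\textbf{A low path with $Q(n)\ge n/3$.} Slow down on $E_1=\{t\le n:Q(t)\ge2T^{0.9}\}$. We have $\int_{E_1}q\ge n/4$, so $\int_{E_1}q^2\ge n/16$. By \eqref{eq:vb}, this gains at least $\sqrt{\delta/3}\,n/32$. It uses extra time at most $n$.

The set $\{q\le2\delta\}$ has measure at least $T/2$. Speed up on a subset of it that has measure $2n$ and is disjoint from $[0,n]$. This frees time at least $n$. Since $\rho_B\le2\sqrt\delta$ along a low path, it loses at most $4n\sqrt\delta\,\psi(2\delta)$. For small $\delta$, the net gain is at least $cn$.

\textbf{A high path with $Q(n)\le2n/3$.} Speed up on $[0,n]$. This frees time at least $n/3$ and loses at most $2\sqrt\delta\,n$.

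The times with $Q\ge\delta_1T/2$ contribute at least $\delta_1T/2$ to $\int q$. Among them, the times with $q\ge\delta_1/4$ therefore have measure at least $\delta_1T/4$. Slow down on a subset of measure $n/3$. By \eqref{eq:vb}, this gains at least $\sqrt{\delta_1/24}\,\delta_1^2n/96$. For small $\delta$, the net gain is again at least $cn$.
\end{proof}

\subsection{Completion of the Proof}
Fix the offset of Lemma~\ref{lem:plans}, which does not depend on the algorithm. By Chebyshev's inequality, $|N_1(n)-Q(n)|\le n/6$ with probability $1-o(1)$. Average $R(T)-R^*(T)$ over typical $\Sigma$. By Lemmas~\ref{lem:reduce} and~\ref{lem:plans}, the averages under $A$ and $B$ are at least
\[
cn\,\Pr_A(N_1(n)<n/2)-o(n)\qquad\text{and}\qquad cn\,\Pr_B(N_1(n)\ge n/2)-o(n),
\]
respectively. By Lemma~\ref{lem:tv}, the two probabilities sum to at least $1-1/T$. Under the equal mixture of the two hypotheses, the average of $R(T)-R^*(T)$ is thus at least $c_*n$ for a constant $c_*>0$. This proves the first claim.

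\textbf{Zero offsets.} Keep arm $1$ and the same mixture. Give arms $2$ and $3$ a common context whose first coordinate is a uniform sign, independent of $X^{(1)}$, and whose other coordinates are zero. Give any further arm the context $0$. Let $\vartheta_2,\vartheta_3\sim N(0,1)$ be the first coefficients of arms $2$ and $3$.

Call an algorithm \emph{informed} if it knows $\mD$, $\vartheta_2$, and $\vartheta_3$. An algorithm that knows only $\mD$ can estimate these two coefficients with mean error $O(T^{-1/3})$ from $\lceil T^{2/3}\rceil$ draws each. It can then act as an informed algorithm with the estimates. So the best informed reward exceeds the optimal reward by $O(T^{2/3})$.

Condition on $(\vartheta_2,\vartheta_3)$. The given algorithm never has a larger expected reward than the best informed one. Let $\epsilon=c_*n/(4T)$. The event $|\vartheta_2-a|\le\epsilon$, $|\vartheta_3+a|\le\epsilon$ has probability at least $c\epsilon^2$. On this event, the best mean reward among arms $2,\dots,K$ is within $\epsilon$ of $a$ in every round.

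For such fixed coefficients, the algorithm can be run in the previous model by simulating arms $2,\dots,K$, with a loss of at most $\epsilon T$. Likewise, an informed algorithm can follow an optimal algorithm of the previous model with a loss of at most $\epsilon T$. On average over the mixture, the given algorithm therefore trails the best informed one by at least $c_*n-2\epsilon T=c_*n/2$ on this event.

Altogether, the average of $R(T)-R^*(T)$ is at least
\[
c\epsilon^2n-O(T^{2/3})\ge c'T/\Gamma^3\ge T/\log^6T
\]
for large $T$. \qed

\begingroup
\renewcommand{\refname}{Additional Reference}
\endgroup

\end{document}
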